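\documentclass[journal, twoside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,stmaryrd,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\range}[1]{\llbracket #1 \rrbracket}
\newcommand{\Leak}{\mathcal{L}}
\newcommand{\LeakS}{\mathcal{L}_\star}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\st}[1]{\mathsf{#1}}

\begin{document}
\title{Limits of Recursively Measuring Non-stochastic Brute-Force Guessing Leakage in Finite-State Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how well the maximal non-stochastic brute-force guessing leakage of Ding and Farokhi can be tracked when an $n$-state system is observed continually. A recursion reads the transitions and the sensor of each time step once, updates a summary, and estimates the leakage of the trajectory so far. We construct time-invariant systems whose leakage fluctuates according to an arbitrarily prescribed binary pattern. They show that a recursion with $b\geq n$ bits of memory cannot confine the leakage to an interval shorter than $\frac12\log n-\log\log b-O(1)$, provided that sensors may have on the order of $b$ outputs. The coefficient $\frac12$ is optimal. For every fixed $\delta>0$, a randomized recursion with memory polynomial in $n$ and logarithmic in time attains length $(\frac12+\delta)\log n+O_\delta(1)$, with probability $4/5$ at each time, for arbitrary time-varying dynamics and sensors. For time-varying systems, exact computation by a finite-dimensional algebraic recursion is impossible even with eight states, binary sensors, and real registers of infinite precision.
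\end{abstract}

\section{Introduction}

Data about a person or a physical process are rarely released only once. Each release rules out some values of the secret, and several releases together can rule out almost all of them~\cite{ganta}. A curator therefore needs a running account of the information leaked so far, preferably one that can be updated without revisiting all earlier releases.

When no probabilistic model is available, leakage can be measured with uncertain variables~\cite{nair}. Following the operational approach of~\cite{issa}, Ding and Farokhi~\cite{DF,FD} compare the number of trials that a brute-force adversary needs before and after an observation. They prove that the largest such leakage, over all attributes of the secret, depends on the channel through one number, the size of the smallest conditional range. In~\cite[Section~VII]{DF}, they ask how this leakage behaves in time for a continually observed dynamical system, and whether it has a recursive form. To our knowledge, both questions have remained open.

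Accounting problems are known to be difficult for other notions of privacy. For instance, optimal composition of differential privacy is $\#\mathrm{P}$-hard, although it can be approximated efficiently to any accuracy~\cite{MV}. The obstacle found here does not rely on complexity assumptions and applies to coarse approximations as well.

The closest earlier results concern set functions. Maximal leakage turns out to be a maximum coverage problem whose ground set consists of trajectories. On a fixed ground set, greedy selection loses a factor of two~\cite{FNW}, and this is the optimal factor for small-memory streaming under a cardinality constraint~\cite{FNSZ}. In our problem, however, the future of the system keeps changing the weights of past releases. For one release followed by arbitrary weights, the task is to sketch a maximum of additive functions, where the optimal factor is about $\sqrt n$~\cite{sketch,balcan}. That result yields neither of our bounds. A time-invariant system produces only the weights given by the powers of one zero-one matrix, and sketching again after each release multiplies the losses.

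\textbf{Contributions}: We answer the two questions for systems with $n$ states. The \emph{gap} of a recursion is the length of the interval in which it locates the leakage.

1) For a time-invariant system, the maximal leakage at time $k$ is identically zero or equals $k\log\lambda+d\log k+O(1)$, with constants that depend on the system. We construct time-invariant systems in which the bounded term follows any prescribed binary pattern of length $Q$, with amplitude at least $\frac12\log n-\log\log Q-O(1)$. Here $n\leq Q\leq 2^{c\sqrt n}$ for a constant $c>0$, and the sensor has at most $Q+1$ outputs.

2) It follows that every recursion with $b\geq n$ bits has gap at least $\frac12\log n-\log\log b-O(1)$ on sensors with $O(b)$ outputs. We match the coefficient $\frac12$. For every integer $1\leq r\leq\log n$, a randomized recursion with $n^{O(r)}\log(2k)$ bits has gap at most $(\frac12+\frac1r)\log n+2\log r+9$ on all time-varying systems. The same two constructions show that, with polynomial memory and unrestricted sensors, the critical identifiability budget is about $n^{-1/2}$.

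3) Exact recursions fail already for time-varying binary sensors. A deterministic exact recursion needs memory linear in time on six states. On eight states with time-varying dynamics, no fixed number of real registers and arithmetic operations per step suffices.

\textbf{Organization}: Section~\ref{sec:model} introduces the model. Section~\ref{sec:time} studies the leakage as a function of time and contains the main construction. Section~\ref{sec:rec} gives the lower and upper bounds for recursions, and Section~\ref{sec:id} applies them to identifiability. Section~\ref{sec:conc} concludes. Two longer proofs are in the appendices.

\section{Uncertain Variables and Finite-State Systems}\label{sec:model}

We use the notation of~\cite{nair,DF}. An uncertain variable (uv) is a function on a set that carries no probability measure. We write $\range{X}$ for the range of $X$, $\range{X,Y}$ for a joint range, and $\range{X|y}$ for the set of values that $X$ can take when $Y=y$. Uvs are \emph{unrelated} if their joint range is the product of their ranges. All ranges are finite and all logarithms are in base two.

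The brute-force guessing leakage from $U$ to $Y$ is
\[
\Leak(U\rightarrow Y)=\log\frac{|\range{U}|}{\min_{y\in\range{Y}}|\range{U|y}|}.
\]
The maximal leakage $\LeakS(X\rightarrow Y)$ is its maximum over all functions $U$ of $X$. The only result of~\cite{DF} that we use is its Proposition~4:
\begin{equation}\label{eq:static}
\LeakS(X\rightarrow Y)=\log\Big(|\range{X}|-\min_{y\in\range{Y}}|\range{X|y}|+1\Big).
\end{equation}

Consider the system
\[
X_{t+1}=f_t(X_t,W_t),\qquad Y_t=g_t(X_t,V_t),
\]
on $n\geq2$ states, where $X_1$ and all $W_t,V_t$ are unrelated. We call $f_t$ the \emph{dynamics} and $g_t$ the \emph{sensor}. The model in~\cite{DF} is the \emph{time-invariant} case, in which these maps and the ranges of $W_t,V_t$ do not depend on $t$. We specify a system by giving each state a nonempty set of successors and a nonempty set of outputs; any such sets can be realized. The quantities of interest are
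\begin{align*}
\LeakS(k)&:=\LeakS(X_{1:k}\rightarrow Y_{1:k}),\\
\Leak(k)&:=\Leak(X_{1:k}\rightarrow Y_{1:k}).
\end{align*}

A \emph{trajectory} is an element $\gamma$ of $\range{X_{1:k}}$, and $N_k$ is the number of trajectories. An output $y\in\range{Y_t}$ rules out the set of states $\range{X_t}\setminus\range{X_t|y}$. Let $\cF_t$ be the family of these sets. A \emph{selection} consists of one set $F_t\in\cF_t$ for each $t\leq k$. It \emph{excludes} $\gamma$ if $\gamma_t\in F_t$ for some $t$.

By unrelatedness, the trajectories compatible with $y_{1:k}$ are exactly those that the corresponding selection does not exclude. In particular, $y_{1:k}$ can occur if and only if some trajectory is spared. Let $K_k$ be the largest number of trajectories excluded by a selection that spares at least one. Then~\eqref{eq:static} and the definition of $\Leak$ give
\begin{equation}\label{eq:K}
\LeakS(k)=\log(1+K_k),\quad \Leak(k)=-\log\Big(1-\frac{K_k}{N_k}\Big).
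\end{equation}

\section{Information Leakage as a Function of Time}\label{sec:time}

For memoryless systems, the additivity stated in~\cite[Proposition~3(e)]{DF} would settle the dependence on time. That statement does not hold in general.

\begin{example}[Failure of Additivity]
Let the $X_t$ be unrelated with range $\{1,2,3\}$, and let $Y_t$ be any of the two values other than $X_t$. The pairs $(X_t,Y_t)$ are unrelated, and each output sequence spares $2^k$ trajectories. Hence $\LeakS(k)=\log(3^k-2^k+1)$, so that $\LeakS(1)=1$ but $\LeakS(2)=\log 6>2$.
\end{example}

Let $K_k^\circ$ be the largest number of trajectories excluded by any selection. A \emph{hit} of $\gamma$ is a time $t$ at which $\gamma_t$ belongs to some member of $\cF_t$. Let $R_k$ be the number of trajectories with at least one hit.

\begin{proposition}[Bounding Leakage]\label{prop:basic}
If each sensor has at most $q$ outputs, then
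\[
K_k\leq K_k^\circ\leq 2K_k,\qquad K_k^\circ\leq R_k\leq\min\{n,q\}K_k^\circ .
\]
\end{proposition}

\begin{IEEEproof}
We have $K_k^\circ=K_k$ unless some selection excludes all trajectories. In that case, let $t$ be the first time at which $F_1,\dots,F_t$ do so. A partial selection that spares a trajectory can be completed with outputs of that trajectory, so it excludes at most $K_k$ trajectories. This applies to $(F_1,\dots,F_{t-1})$, and also to $F_t$ alone because $F_t\neq\range{X_t}$. Thus $K_k^\circ=N_k\leq2K_k$.

Every excluded trajectory has a hit, so $K_k^\circ\leq R_k$. For each $t$, at most $\min\{n,q\}$ members of $\cF_t$ suffice to cover its union. Selecting one of them uniformly at random excludes each trajectory that has a hit with probability at least $1/\min\{n,q\}$.
\end{IEEEproof}

\begin{corollary}[Growth of Maximal Leakage]\label{cor:growth}
For a time-invariant system, either $\LeakS(k)=0$ for all $k$, or
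$\LeakS(k)=k\log\lambda+d\log k+O(1)$
for some $\lambda\geq1$ and integer $d\geq0$. The implied constant depends on the system.
\end{corollary}

\begin{IEEEproof}
The range $\range{X_t}$ determines $\cF_t$ and $\range{X_{t+1}}$. Hence $R_k$ counts walks in a finite graph whose vertices record the state, the current range, and whether a hit has occurred. For such counts there is a period such that, on each residue class, the count is eventually zero or is $\Theta(k^d\lambda^k)$~\cite[Theorem~V.3]{FS}. Every trajectory can be extended, so $R_k$ is nondecreasing. Unless it vanishes identically, all classes therefore have the same $\lambda$ and $d$. Now apply Proposition~\ref{prop:basic} and~\eqref{eq:K}.
\end{IEEEproof}

The next theorem shows that the bounded term in Corollary~\ref{cor:growth} can fluctuate widely, in a pattern that the sensor is free to prescribe.

\begin{theorem}[Prescribed Fluctuations]\label{thm:pattern}
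There are absolute constants $c,C,n_0>0$ with the following property. For integers $n\geq n_0$ and $n\leq Q\leq2^{c\sqrt n}$, there exist time-invariant dynamics on $n$ states, an initial range, a number $\theta$, and times $k_1<\dots<k_Q\leq CQ\log n$ such that, for every $J\subseteq\{1,\dots,Q\}$, some time-invariant sensor with at most $Q+1$ outputs satisfies:
\begin{itemize}
\item[a)] if $j\in J$, then $\Leak(k_j)\geq\log n$ and
\[\LeakS(k_j)\geq k_j+\theta+\tfrac12\log n-\log\log Q-C;\]
\item[b)] if $j\notin J$, then $\Leak(k_j)\leq C(\log Q)/\sqrt n$ and
\[\LeakS(k_j)\leq k_j+\theta;\]
\item[c)] for all $t\geq2$, the output $Y_t$ is a fixed symbol $\bot$.
\end{itemize}
\end{theorem}

The construction uses cycles of distinct prime lengths, a classical device for unary automata~\cite{SM}. We vary the branching along each cycle so that, at each time $k_j$, almost all trajectories come from a small set of initial states. These sets are nearly disjoint for different $j$.

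\begin{IEEEproof}
Let $h=\lceil2\log n\rceil$ and $m=\lfloor c_1\sqrt n/\log n\rfloor$, where $c_1>0$ is a small constant. Let $p_1,\dots,p_m$ be the $m$ smallest primes exceeding $m$. They are among the first $2m$ primes, so $p_i=O(m\log m)$ by Chebyshev's estimate.

For each $i$, form a ring of $p_i$ \emph{blocks}, indexed modulo $p_i$. A block consists of $h$ consecutive \emph{layers} of states. Each layer has four states in block $0$, one state in block $1$, and two states in every other block. The successors of a state are all the states in the next layer of its ring. For $1\leq a<p_i$, add an \emph{entry state} $e_{i,a}$ whose successors form the first layer of block $1-a$ of ring $i$. The initial range is the set of entry states.

This uses at most $\sum_i p_i(4h+1)=O(m^2\log^2n)$ states, which is at most $n$ for small $c_1$. Add unreachable states to obtain exactly $n$.

Put $k_j=1+hj$. A trajectory of length $k_j$ from $e_{i,a}$ traverses blocks $1-a,\dots,j-a$. If it traverses blocks $0$ and $1$ respectively $\nu_0$ and $\nu_1$ times, then the number of these trajectories is $2^{h(j+\nu_0-\nu_1)}$. Here $\nu_0$ counts the multiples of $p_i$ in $\{1-a,\dots,j-a\}$, and $\nu_1$ counts those in $\{-a,\dots,j-a-1\}$. Since $p_i$ does not divide $a$, the difference $\nu_0-\nu_1$ is one if $a\equiv j\pmod{p_i}$ and zero otherwise. Define
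\[
T_j=\{e_{i,a}: a\equiv j \ (\mathrm{mod}\ p_i)\},\quad u=2^{hj},\quad H=2^h\geq n^2.
\]
At time $k_j$, each entry state in $T_j$ starts $Hu$ trajectories, and each other entry state starts $u$.

Let $s=\log Q/\log m\geq1$. Since $m\log m=\Theta(\sqrt n)$, we have $m/s=\Theta(\sqrt n/\log Q)$, and $s\leq m/4$ if $c$ is small. An integer between $1$ and $Q$ is divisible by at most $s$ of the primes $p_i$. Applying this to $j$ and to $|j-j'|$ gives
\[
m-s\leq|T_j|\leq m,\qquad |T_j\cap T_{j'}|\leq s\quad(j\neq j').
\]
We also have
\begin{equation}\label{eq:ratio}
\frac{s+1}{m-s}\leq\frac{8s}{3m}\leq\frac23 .
\end{equation}
Set $\theta=h-1+\log(s+1)$, so that $k_j+\theta=\log((s+1)Hu)$.

Given $J$, let an entry state $x$ emit $\bot$ or any $j\in J$ with $x\notin T_j$. All other states emit only $\bot$. This proves (c). Moreover, $\cF_1=\{\emptyset\}\cup\{T_j:j\in J\}$ and $\cF_t=\{\emptyset\}$ for $t\geq2$.

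If $j\in J$, then $T_j$ excludes at least $(m-s)Hu$ trajectories of length $k_j$ and spares between $1$ and $nu$. Therefore $\Leak(k_j)\geq\log(H/n)\geq\log n$ and
\[
\LeakS(k_j)\geq k_j+\theta+\log\frac{m-s}{s+1}.
\]
Together with~\eqref{eq:ratio}, this proves (a).

If $j\notin J$, every selection excludes at most $(sH+m)u\leq(s+1)Hu-1$ trajectories. Hence $\LeakS(k_j)\leq k_j+\theta$. Since $N_{k_j}\geq(m-s)Hu$, equations~\eqref{eq:K} and~\eqref{eq:ratio} give $\Leak(k_j)=O(s/m)$. This proves (b).
\end{IEEEproof}

\section{Recursive Computation of Maximal Leakage}\label{sec:rec}

We restrict only what a recursion carries from one step to the next.

\begin{definition}[Recursion and Gap]
At time $t$, a \emph{recursion} reads $\range{X_t,Y_t}$ and, if $t\geq2$, $\range{X_{t-1},X_t}$. From this input, the time $t$, and its previous summary, it forms a new summary and an estimate $\hat L_t$. It may use unlimited computation and fresh randomness. Its \emph{memory} is the number of bits in the summary. It has \emph{gap} $\Delta$ on a class of systems if, for each system in the class and each $k$,
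\[
\hat L_k\leq\LeakS(k)\leq\hat L_k+\Delta
\]
with probability at least $2/3$.
\end{definition}

A gap of $\Delta$ is equivalent to a two-sided error of $\Delta/2$. The count $R_k$ obeys a linear recursion of dimension $2n$, which stores for each state the numbers of trajectories ending there with and without a hit. By Proposition~\ref{prop:basic}, this gives gap $1+\log\min\{n,q\}$. We now determine how far this can be improved.

\subsection{Exact Recursions}

For exact formulas, it is natural to allow real-valued summaries too. An \emph{algebraic recursion} keeps $d$ real registers. At each step, it updates them and produces its output with at most $p$ operations, each of which is $+$, $-$, $\times$, $\div$, or a sign test. The program of a step may contain arbitrary real constants and may depend arbitrarily on $t$ and on the current input.

\begin{proposition}[No Exact Recursion]\label{prop:exact}
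Consider time-varying sensors with at most two outputs.
\begin{itemize}
\item[a)] There are time-invariant dynamics on six states for which every deterministic recursion with gap below $1/(3T^2)$ up to time $4T+3$ needs at least $T$ bits of memory.
\item[b)] If an algebraic recursion outputs $2^{\LeakS(k)}$ for all $k\leq2T$ and all time-varying dynamics on eight states, then $dp=\Omega(T/\log T)$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:exact}. In both parts, later values of the leakage reveal at which earlier times the sensor was switched on.

\subsection{Approximate Recursions}

Theorem~\ref{thm:pattern} gives a lower bound for approximations through the standard argument for the index problem~\cite{KNR}.

\begin{corollary}[Lower Bound on the Gap]\label{cor:lower}
Suppose that a recursion holds at most $b\geq n$ bits after the first step. On time-invariant $n$-state systems with at most $13b+1$ outputs, its gap is at least
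\[
\tfrac12\log n-\log\log b-O(1).
\]
This holds even if the dynamics are known in advance and estimates are required only up to a time $O(b\log n)$.
\end{corollary}

\begin{IEEEproof}
Let $Q=13b$. If $n<n_0$ or $Q>2^{c\sqrt n}$, the bound is trivial for a suitable absolute constant. Otherwise, apply Theorem~\ref{thm:pattern} with a uniformly random $J$, and let $S$ be the summary after the first step. By (c), later inputs do not depend on $J$.

Suppose that the gap is below $\frac12\log n-\log\log Q-C$. By (a) and (b), the test $\hat L_{k_j}>k_j+\theta$ then recovers the indicator $Z_j$ of $j\in J$ from $S$ with probability at least $2/3$. The $Z_j$ are independent uniform bits. With $h_2$ the binary entropy, Fano's inequality gives
\[
b\geq I(J;S)\geq\sum_{j=1}^Q I(Z_j;S)\geq13b\,(1-h_2(1/3))>b,
\]
a contradiction.
\end{IEEEproof}

In these systems the sensor is informative only on the initial states, so the recursion sees its informative part once. Formula~\eqref{eq:static} summarizes a channel exactly by one number. Once the secret evolves, no summary of polynomial size determines the leakage to within a bounded error.

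The next theorem shows that the coefficient $\frac12$ cannot be increased, even by using many informative releases and time-varying dynamics.

\begin{theorem}[Matching Recursion]\label{thm:upper}
In each of the following cases, with $r$ an integer, a randomized recursion for time-varying $n$-state systems outputs $\hat K_k$ such that, for each $k$, we have $\hat K_k\leq K_k\leq\rho\hat K_k$ with probability at least $4/5$.
\begin{itemize}
\item[a)] For arbitrary sensors and $1\leq r\leq\log n$, the memory at time $k$ is $n^{O(r)}\log(2k)$ and $\rho=384r^2n^{1/2+1/r}$.
\item[b)] For sensors with at most $q$ outputs and $1\leq r\leq\log q$, the memory at time $k$ is $(nq)^{O(r)}\log(2k)$ and $\rho=96r^2q^{1/r}$.
\end{itemize}
The estimate $\hat L_k=\log(1+\hat K_k)$ has gap at most $\log\rho$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. With $r=\lfloor\log n\rfloor$, part (a) uses $n^{O(\log n)}\log(2k)$ bits. Together with Corollary~\ref{cor:lower}, it shows that the optimal gap for this much memory is
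\[
\tfrac12\log n\pm O(\log\log n).
\]
Part (b) shows that the large output alphabets in Corollary~\ref{cor:lower} are needed. If the memory may be any polynomial in $n$ and $q$, the gap can be reduced to an arbitrarily small fraction of $\log q$, plus a constant.

\begin{remark}[Known Horizon]
Suppose that the dynamics are known and an estimate is required at only one time $k$, also known in advance. Then gap one is attained by the greedy rule of~\cite{FNW}. At time $t$, choose the set in $\cF_t$ that excludes the most trajectories of length $k$ not excluded so far. This requires storing only the $n$ counts of spared trajectories of length $t$, one for each current state, which takes $O(nt\log n)$ bits.

Let $G$ be the total number excluded. Any set in $\cF_t$ excludes no more of the finally spared trajectories than the greedy gain at time $t$, so $G\leq K_k^\circ\leq2G$. Put $\hat K=G$ if $G<N_k$, and $\hat K=N_k/2$ otherwise. Proposition~\ref{prop:basic} gives $\hat K\leq K_k\leq2\hat K$. The loss in Corollary~\ref{cor:lower} is thus caused by not knowing when the estimate will be needed.
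\end{remark}

\section{Non-Stochastic Identifiability}\label{sec:id}

In the terminology of~\cite{DF}, the releases are $\epsilon$-identifiable on the trajectory if $\Leak(k)\leq\epsilon$. A modest requirement on a recursion is that it \emph{distinguish} such releases from severe breaches: at each time at which one of the two cases holds, it should name that case with probability at least $2/3$. With polynomial memory and unrestricted sensors, this is possible for $\epsilon=n^{-1/2-\delta}$ and impossible for $\epsilon=n^{-1/2+\delta}$, for any fixed $0<\delta<1/2$ and large $n$.

\begin{corollary}[Budgets That Can Be Monitored]
Let $c,C,n_0$ be as in Theorem~\ref{thm:pattern}, and let $r,\rho$ be as in Theorem~\ref{thm:upper}(a).
\begin{itemize}
\item[a)] Let $n\geq n_0$ and $n\leq b\leq2^{c\sqrt n}/13$. No recursion holding at most $b$ bits after the first step distinguishes $\Leak(k)\leq C\log(13b)/\sqrt n$ from $\Leak(k)\geq\log n$ on all $n$-state systems.
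\item[b)] A randomized recursion with $n^{O(r)}\log(2k)$ bits distinguishes $\Leak(k)\leq1/(4\rho)$ from $\Leak(k)\geq1$ on all $n$-state systems.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
For (a), repeat the proof of Corollary~\ref{cor:lower} with the bounds on $\Leak(k_j)$ in Theorem~\ref{thm:pattern}.

For (b), the recursion of Appendix~\ref{app:upper} also provides $\hat N\in[N_k/2,N_k]$. Assume that $\hat K_k\leq K_k\leq\rho\hat K_k$, and recall that $K_k/N_k=1-2^{-\Leak(k)}$. If $\Leak(k)\geq1$, then $\hat K_k\geq N_k/(2\rho)\geq\hat N/(2\rho)$. If $\Leak(k)\leq1/(4\rho)$, then $\hat K_k<N_k/(4\rho)\leq\hat N/(2\rho)$.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:conc}

The closed form for maximal brute-force guessing leakage has no exact extension to a recursion of fixed size, in bits or in algebraic operations, for time-varying finite-state systems. For unrestricted sensors and memory polynomial in $n$ and logarithmic in time, the infimum of the achievable coefficients of $\log n$ in the gap is $\frac12$.

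Two questions remain. We do not know whether the term $\frac1r\log n$ in the gap can be removed with one fixed polynomial memory bound. We also do not know whether a deterministic recursion with memory logarithmic in time can approach the coefficient $\frac12$.

\appendices

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

\begin{IEEEproof}
Proof of (a): Start in state $\st o$, with successors
\begin{gather*}
\st o\to\{\st o,\st c,\st b\},\quad \st c\to\{\st c,\st a\},\quad \st a\to\{\st z\},\\
\st b\to\{\st d\},\quad \st d\to\{\st d,\st z\},\quad \st z\to\{\st z\}.
\end{gather*}
At the times in a set $J\subseteq\{T+3,\dots,2T+2\}$, the sensor has two outputs, which rule out $\{\st a\}$ and $\{\st b\}$ respectively. At other times its output is constant.

For $k>t\geq2$, there are $t-2$ trajectories in $\st a$ at time $t$ and $k-t$ trajectories in $\st b$ at time $t$. No trajectory visits $\{\st a,\st b\}$ twice, and the one that stays in $\st o$ is never excluded. Therefore, for $2T+3\leq k\leq4T+3$,
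\[
K_k=\sum_{t\in J}\max\{t-2,k-t\}\leq3T^2 .
\]
Distinct values of $K_k$ in this range give leakages that differ by at least $\log(1+1/(3T^2))\geq1/(3T^2)$. Hence $\hat L_k$ determines $K_k$. For $T+3\leq t\leq 2T+2$, the second difference $K_{2t-1}-2K_{2t-2}+K_{2t-3}$ is one if $t\in J$ and zero otherwise. Inputs after time $2T+2$ do not depend on $J$, so the $2^T$ sets $J$ must produce distinct summaries at that time.

Proof of (b): Up to time $T+4$, use the same system with $\st d\to\{\st d\}$ and $J\subseteq\{4,\dots,T+3\}$. Then run $\ell=\lceil\log(T+2)\rceil$ more steps with a constant output. In these steps, two new states $\st u,\st u'$ both have successors $\{\st u,\st u'\}$. The successors of $\st d$ are $\{\st d\}$ or $\{\st d,\st u\}$, according to a binary digit chosen for the step. All other states stay where they are.

Among the continuations from $\st d$, the number ending in $\{\st u,\st u'\}$ is doubled at each step and then increased by the digit. The total number of continuations from $\st d$ can thus be any $w\in\{1,\dots,T+2\}$. At the final time, which is at most $2T$ for large $T$,
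\[
K_{T+4+\ell}=\sum_{t\in J}\max\{t-2,w\}\leq T(T+2).
\]
Second differences in $w$ again determine $J$.

We now count as in~\cite{GJ}. Let $x\in\mathbb R^d$ be the register contents at time $T+4$. For each $w$, the remaining computation is a tree of depth at most $p\ell$, with at most three branches at each node, that does not depend on $J$. Every value in it is a quotient of polynomials in $x$ of degree at most $2^{p\ell}$. Collect the numerators and denominators of all tested values. Add the polynomials $P-vP'$ for every output $P/P'$ and every integer $1\leq v\leq T(T+2)+1$. This gives $2^{O(p\ell)}$ polynomials whose signs determine all the outputs, and hence $J$.

By Warren's bound~\cite{warren,GJ}, $M$ polynomials of degree at most $D$ in $d$ variables realize $(O(MD))^d$ vectors of signs in $\{-,0,+\}^M$. Thus $2^T\leq2^{O(dp\ell)}$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

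We first replace each sensor by a short list of sets, using a size threshold of $\sqrt n$ as is common in sketching and streaming set cover~\cite{sketch,ER}. We then approximate the best selection in $r$ rounds of elimination, in the spirit of parallel algorithms for packing and covering~\cite{LN,KMW}. Finally, we simulate these rounds on nested samples, as Parnas and Ron~\cite{PR} do for graphs that can be queried freely. Here the past cannot be queried, so the samples must be maintained before the horizon is known.

\subsection{Short Lists}

In case (b), let $\cA_t=\cF_t$. In case (a), start with $B=\emptyset$. While some $F\in\cF_t$ has $|F\setminus B|>\sqrt n$, put $F$ in $\cA_t$ and add its elements to $B$. This selects fewer than $\sqrt n$ sets. Then put in $\cA_t$ every singleton contained in a member of $\cF_t$. The list has at most $2n$ members, and we set $q=2n$ in this case.

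Let $\beta=\lceil q^{1/r}\rceil$ and $D=\beta^r$. Then $2\leq\beta\leq2q^{1/r}$ and $q\leq D\leq q^2$. Pad each $\cA_t$ with empty sets to length $D$, counting repeated entries separately.

Fix a horizon $k$. Let $A$ be the largest number of trajectories excluded by choosing one set from each $\cA_t$. In case (b), $A=K_k^\circ$. In case (a), every listed set lies in a member of $\cF_t$, and every member of $\cF_t$ is covered by at most $2\sqrt n$ listed sets. The trajectories excluded by a selection are therefore covered by at most $2\sqrt n$ selections from the lists, and
\begin{equation}\label{eq:list}
A\leq K_k^\circ\leq2\sqrt n\,A .
\end{equation}
In both cases $\cA_t$ and $\cF_t$ have the same union, so hits are unchanged.

\subsection{Elimination}

We construct lists $\cA_t=\cA_t^0\supseteq\cA_t^1\supseteq\dots\supseteq\cA_t^r$, where $\cA_t^j$ has $\beta^{r-j}$ entries. Define the \emph{load}
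\[
\ell_j(\gamma)=\beta^{j-r}\sum_{t=1}^k\big|\{F\in\cA_t^j:\gamma_t\in F\}\big| .
\]
Since the lists are nested, $\ell_j\leq\beta\ell_{j-1}$. A trajectory is \emph{active in round} $j\in\{1,\dots,r\}$ if $\ell_i(\gamma)<1$ for all $i<j$. Each hit adds at least $1/D$ to $\ell_0$, so an active trajectory has fewer than $D$ hits.

Let $G_t^j(F)$ count the trajectories that are active in round $j$ and have $\gamma_t\in F$. Given estimates $\hat G_t^j(F)$, round $j$ keeps the $\beta^{r-j}$ entries of $\cA_t^{j-1}$ with the largest estimates, breaking ties by position. Put
\begin{gather*}
e_t^j=\max_{F\in\cA_t}|\hat G_t^j(F)-G_t^j(F)|,\qquad E=\sum_{j,t}e_t^j,\\
V=\sum_\gamma\min\Big\{1,\max_{0\leq j\leq r}\ell_j(\gamma)\Big\}\geq \frac{R_k}{D}.
\end{gather*}
We claim that, whatever the estimates are,
\begin{equation}\label{eq:elim}
\frac{V}{4r}\leq A\leq(1+r\beta)V+2E .
\end{equation}

For the left inequality, fix $j$ and choose independent uniform entries of the lists $\cA_t^j$. This excludes $\gamma$ with probability at least $1-e^{-\ell_j(\gamma)}\geq\frac12\min\{1,\ell_j(\gamma)\}$. Summing over $\gamma$ and $j$ gives $V\leq2(r+1)A\leq4rA$.

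For the right inequality, let $(F_t^*)$ attain $A$. At most $V$ trajectories are inactive in round $r$, so
\[
A\leq V+\sum_tG_t^r(F_t^*).
\]
Let $\bar G_t^j$ be the mean of $G_t^j$ over $\cA_t^j$. If $F_t^*$ is eliminated in round $j$, its estimate is at most that of each retained entry. Since the active sets shrink,
\[
G_t^r(F_t^*)\leq G_t^j(F_t^*)\leq\bar G_t^j+2e_t^j .
\]
If $F_t^*$ is never eliminated, it is the only entry of $\cA_t^r$, and the same bound holds with $j=r$. Finally, with sums over the trajectories active in round $j$,
\[
\sum_t\bar G_t^j=\sum_{\gamma\text{ active}}\ell_j(\gamma)\leq\beta\sum_{\gamma\text{ active}}\ell_{j-1}(\gamma)\leq\beta V,
\]
because $\ell_{j-1}<1$ on these trajectories. Summing over $j$ proves~\eqref{eq:elim}.

\subsection{Sampling}

Let $\xi=1/(40rD^2)$ and $M=\xi^{-2}$. The \emph{trace} of a trajectory is the list of pairs $(t,\gamma_t)$ at its first $D$ hits, or at all its hits if there are fewer. Its \emph{node} consists of its last state and the length of its trace. There are at most $n(D+1)$ nodes. A node $v'$ at time $s-1$ is a \emph{predecessor} of a node $v$ at time $s$ if an allowed transition turns $v'$ into $v$.

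A \emph{sampler} stores a weight $a(v)$ for each node and $M$ traces for each node of positive weight. At time one, each initial state gives its node weight one and $M$ copies of its trace. At time $s\geq2$, the sampler is updated as follows.
\begin{itemize}
\item The weight of $v$ is the sum of the weights of its predecessors, rounded down to $\lceil\log(s^2/\xi)\rceil+1$ significant bits.
\item The $i$th trace of $v$ is the $i$th trace of a predecessor drawn with probability proportional to its weight, extended by the new hit when appropriate.
\end{itemize}
All draws are independent. For each \emph{level} $j\in\{1,\dots,r+1\}$, run a sampler $S_j$, which represents the set $\Gamma$ of all trajectories. For $j\leq r$ and each pair $(t,x)$, define a sampler $S_j(t,x)$ by copying $S_j$ at time $t$, deleting the nodes whose state is not $x$, and continuing with fresh draws. It represents the set $\Gamma$ of trajectories with $\gamma_t=x$. For now, suppose that all these samplers are available.

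Rounding at time $s$ multiplies a weight by a nonrandom factor in $[1-\xi/s^2,1]$. Let $\omega(\gamma)\in[1-\xi,1]$ be the product of these factors along $\gamma$ in a given sampler. By induction on time, $a(v)$ is the sum of $\omega(\gamma)$ over the trajectories of $\Gamma$ with node $v$. Each trace at $v$ is distributed as the trace of one such trajectory, drawn proportionally to $\omega$. The $M$ traces at $v$ are independent, because different indices $i$ use different draws. In particular, the total weight $\hat N$ of $S_1$ lies in $[(1-\xi)N_k,N_k]$.

Let $W$ be a set of nodes, let $\Gamma_W$ be the trajectories of $\Gamma$ with node in $W$, and let $\varphi$ map traces to $[0,1]$. Let $Z$ be the sum, over $v\in W$, of $a(v)$ times the mean of $\varphi$ on the traces at $v$. If $\varphi$ is independent of the draws of the sampler, then
\begin{equation}\label{eq:sample}
\mathbb E\Big|Z-\sum_{\gamma\in\Gamma_W}\varphi(\gamma)\Big|\leq2\xi|\Gamma_W| .
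\end{equation}
Indeed, conditionally on $\varphi$, the bias is at most $\xi|\Gamma_W|$, and each mean has standard deviation at most $M^{-1/2}=\xi$.

In round $j$, let $W$ consist of the nodes with trace length below $D$, and let $\varphi$ indicate activity in round $j$. On these nodes the trace contains all hits, so it determines the loads. The function $\varphi$ depends only on draws of levels below $j$. Let $Z_{t,x}$ be the resulting estimate from $S_j(t,x)$, and put $\hat G_t^j(F)=\sum_{x\in F}Z_{t,x}$.

Sum~\eqref{eq:sample} over all $t$ and all $x$ in the union of $\cA_t$. Only trajectories with a hit are counted, each fewer than $D$ times. Summing also over rounds gives
\[
\mathbb E[E]\leq2\xi rDR_k=\frac{R_k}{20D}.
\]
This bound does not grow with the number of releases.

Next, estimate $V$ by $\hat V$ using $S_{r+1}$. Take $W$ to be the nodes with nonempty trace and $\varphi=\min\{1,\max_j\ell_j\}$, which equals one on traces of length $D$. By~\eqref{eq:sample}, $\mathbb E|\hat V-V|\leq2\xi R_k\leq R_k/(20D)$.

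By Markov's inequality, with probability at least $4/5$, both $E$ and $|\hat V-V|$ are at most $R_k/(2D)\leq V/2$. (If $R_k=0$, all these quantities vanish.) Since $r\beta\geq2$, inequality~\eqref{eq:elim} then gives
\[
\frac{\hat V}{6r}\leq A\leq4r\beta\hat V .
\]
Set $\hat K_k=\hat V/(12r)$. Then $2\hat K_k\leq A\leq96r^2q^{1/r}\hat K_k$. Proposition~\ref{prop:basic}, together with~\eqref{eq:list} in case (a), gives $\hat K_k\leq K_k\leq\rho\hat K_k$.

\subsection{Memory}

It remains to compute the same $\hat V$ while storing few samplers. Their updates do not depend on the horizon or on the elimination, which is carried out afresh for each output.

At any time, put $\cT_{r+1}=\emptyset$. For $j=r+1,\dots,1$, let $\cT_{j-1}$ consist of $\cT_j$ and all times appearing in a trace of $S_j$ or of some $S_j(t,x)$ with $t\in\cT_j$. The recursion stores
\begin{itemize}
\item the samplers $S_1,\dots,S_{r+1}$;
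\item the samplers $S_j(t,x)$ for $1\leq j\leq r$, $t\in\cT_j$, and all $x$;
\item the lists $\cA_t$ for $t\in\cT_0$.
\end{itemize}

These data determine $\cA_t^j$ for all $t\in\cT_j$, by induction on $j$. Indeed, round $j$ at time $t$ needs the samplers $S_j(t,x)$ and the lists $\cA_{t'}^i$ with $i<j$, where $t'$ is $t$ or appears in a trace of those samplers. Every such $t'$ lies in $\cT_{j-1}\subseteq\cT_i$. Likewise, $\hat V$ needs only $S_{r+1}$ and lists at times in $\cT_r$.

The data can be maintained because, at step $s$, each $\cT_j$ gains no element other than $s$. This holds for $\cT_{r+1}$. If it holds for $\cT_j$, each required sampler of level $j$ is an update of a stored sampler or a restricted copy of the updated $S_j$. Its traces contain only $s$ and times that were already in $\cT_{j-1}$. Hence the property holds for $\cT_{j-1}$, and discarded data are never needed again.

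Each sampler contains at most $P=n(D+1)MD=(nq)^{O(1)}$ times. Thus
\[
|\cT_{j-1}|\leq|\cT_j|+(1+n|\cT_j|)P,
\]
which gives $|\cT_0|\leq(nq)^{O(r)}$. At time $k$, every nonzero weight lies in $[1/2,n^k]$, so its exponent and significant bits take $O(\log(nqk))$ bits in total. A time takes $O(\log(2k))$ bits and a list takes $nD$ bits. The memory is therefore $(nq)^{O(r)}\log(2k)$, which is $n^{O(r)}\log(2k)$ in case (a). \hfill\IEEEQED

\end{document}
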